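# The Limits of Local Search in Trace-norm Boosting: A Sharp Worst-case Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yu and Schuurmans accelerate boosting for matrix-norm regularization by following each rank-one update with a fixed-rank local search. We determine what this step can guarantee for the trace norm. Suppose the loss is convex and $\beta$-smooth, and each local search descends to a stationary point. The error after $k$ iterations is then at most $2\beta\|X^*\|_{\rm tr}^2/k$, where $X^*$ is a minimizer. If the loss is also strongly convex with condition number $\kappa$, then after $\lceil4\kappa r\rceil$ iterations the iterate is at least as good as *every* matrix of rank $r$. In particular, a rank-$r$ minimizer is found exactly. We prove that neither constant, 2 or 4, can be lowered, by constructing losses for each large horizon on which every boosting step lands on a spurious local minimum. The first constant is optimal even for rank-one minimizers, and the second for every $r$. As $r$ and $\kappa$ grow, some descent runs also need $(4-o(1))\kappa r$ iterations to terminate.

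## 1 Introduction

Many low-rank learning problems minimize a smooth convex loss plus a trace norm penalty. A popular way to solve them is to grow a factorization one column at a time, locally optimizing the factors whenever a column is added [1–5]. The boosting algorithm of [1] is a particularly simple example. It obtains the new column from a leading singular pair of the gradient, and its local objective is smooth and unconstrained. In the experiments of [1] the method is much faster than competitors without local search. Its guarantee, however, is the $O(1/\epsilon)$ rate inherited from plain boosting, and the authors conjecture that this rate is optimal for regularized boosting.

If the minimizer may have high rank, the standard sparsity argument [6, 7] gives such a lower bound, since no matrix of rank $k$ is then accurate. This argument says nothing about the case for which local search is intended. When the minimizer has small rank $r$, a *global* fixed-rank solver would finish in $r$ iterations. We ask how many iterations a *local* solver needs.

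Two lines of work bear on this question. The first studies the landscape of the factored objective. For semidefinite problems with condition number $\kappa$, [8] shows that a factorization of width $O(\kappa^2r)$ has no spurious local minima. [9] gives sharp guarantees and counterexamples for the trace norm penalty, and points out that such counterexamples do not show that an algorithm will reach a spurious point. The second line studies greedy rank-constrained optimization [10]. To come within $\epsilon$ of the best rank-$r$ matrix from an initial gap $\epsilon_0$, [11] needs rank $O(r\min\{\kappa\log(\epsilon_0/\epsilon),\kappa^2\})$, and [12] needs rank $O(r(\kappa+\log(\epsilon_0/\epsilon)))$. Linear rates are also known for other modifications of the conditional gradient method [13–15].

Our first contribution, in Section 2, is to show that the algorithm of [1] matches every rank-$r$ matrix after $\lceil4\kappa r\rceil$ iterations, provided each local search descends to a stationary point. This bound is linear in $\kappa$ and does not involve the accuracy, the dimension or the singular values. The same proof gives the rate $2\beta\|X^*\|_{\rm tr}^2/k$ without strong convexity.

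Our main contribution is to show that these guarantees cannot be improved. Section 3 constructs quadratic losses with a low-rank minimizer on which each boosting step lands exactly on a spurious local minimum, so that local search has no effect. These examples match both bounds up to constant factors. Section 4 uses non-quadratic losses to match the constants 2 and 4 themselves.

Finally, all our results concern the trace norm and count boosting iterations. The hard instances depend on the number of iterations, and their dimension grows with it.

**Notation** We write $\|\cdot\|_F$, $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm sp}$ for the Frobenius, trace and spectral norms, and $\|\cdot\|$ for the Euclidean norm. The transpose of $X$ is $X'$. For square $X$, $\operatorname{diag}X$ is its diagonal and $\operatorname{off}X$ is $X$ with the diagonal set to zero. $\operatorname{Diag}\mathbf z$ is the diagonal matrix built from $\mathbf z$, $\mathbf e_j$ is a coordinate vector, and $(t)_+=\max\{t,0\}$.

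## 2 Boosting with Local Search

For $\lambda\ge0$, consider the problem

$$\min_X F(X),\qquad F(X):=L(X)+\lambda\|X\|_{\rm tr},\tag{1}$$

and its factored form

$$g(U,V):=L(UV)+\frac\lambda2\left(\|U\|_F^2+\|V\|_F^2\right).\tag{2}$$

We always have $g(U,V)\ge F(UV)$, with equality if the factors are *balanced*, *i.e.* $U'U=VV'$.

### 2.1 The algorithm

Algorithm 1 is the trace norm case of [1, Algorithm 2]. Omitting Step 5 gives plain boosting.

> **Algorithm 1: Trace-norm boosting with local search.**
>
> 1. Start with $X_0=\mathbf 0$, $s_0=0$ and empty $U_0,V_0$. For $k=1,2,\dots$ do Steps 2–6.
> 2. *Oracle.* Find a leading singular pair $(\mathbf u,\mathbf v)$ of $-\nabla L(X_{k-1})$.
> 3. *Line search.* Minimize $L(aX_{k-1}+b\,\mathbf u\mathbf v')+\lambda(as_{k-1}+b)$ over $a,b\ge0$.
> 4. *Initialization.* Set $U=(\sqrt a\,U_{k-1},\sqrt b\,\mathbf u)$ and $V=(\sqrt a\,V_{k-1}',\sqrt b\,\mathbf v)'$. Rescale each column of $U$ and the matching row of $V$ to equal norms, keeping their product.
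> 5. *Local search.* Run a solver on $g$ from $(U,V)$ and call its output $(U_k,V_k)$.
> 6. Set $X_k=U_kV_k$ and $s_k=\frac12(\|U_k\|_F^2+\|V_k\|_F^2)$.

We need two notions concerning Step 5.

A run is **admissible** if Step 5 always returns a stationary point of $g$ whose value is no larger than at its input. The upper bounds hold for every admissible run. No second-order condition is required.

A solver is **local** if, whenever its input is a local minimizer of $g$, its output is joined to the input by a continuous path on which $g$ never exceeds its initial value. This includes every continuous descent method. It also includes every method that stops at a point with zero gradient, such as the L-BFGS solver used in [1].

### 2.2 Rates of convergence

**Assumption 1** *$L$ is differentiable, and there are constants $0\le\mu\le\beta$, $\beta>0$, such that for all $X,Y$,*

$$\frac\mu2\|Y-X\|_F^2\le L(Y)-L(X)-\langle\nabla L(X),Y-X\rangle\le\frac\beta2\|Y-X\|_F^2 .$$

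We put $\kappa=\beta/\mu$. If $\mu=0$, then $\kappa=\infty$ and $\kappa\cdot0$ is read as $0$.

**Theorem 1 (Upper bounds)** *Under Assumption 1, consider an admissible run. Let $Y$ be any matrix of rank $r$, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and let $k\ge1$.*

*(a) For every $0\le j\le r$ with $k>4\kappa j$,*

$$F(X_k)-F(Y)\le\frac{2\beta\big(\sum_{i>j}\sigma_i\big)^2}{k-4\kappa j}.\tag{3}$$

*(b) If $k\ge4\kappa r$, then $F(X_k)\le F(Y)$.*

*(c) If $Y\ne\mathbf 0$ and $k\le4\kappa\|Y\|_{\rm tr}/\|Y\|_{\rm sp}$, then*

$$F(X_k)-F(Y)\le\frac{2\beta\|Y\|_{\rm tr}^2}{k}-\frac\mu2\|Y\|_F^2.\tag{4}$$

The proof is in Appendix A. The case $j=0$ of (3) is an $O(1/k)$ rate of the familiar kind [1, 10]. The new feature is that each leading singular value can be removed from the bound at a price of $4\kappa$ iterations. Taking $Y=X^*$ in (b) shows that the algorithm finds the minimizer within $\lceil4\kappa\operatorname{rank}X^*\rceil$ iterations.

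The proof rests on two inequalities for $\gamma_k:=(\|\nabla L(X_k)\|_{\rm sp}-\lambda)_+$:

$$F(X_{k+1})\le F(X_k)-\frac{\gamma_k^2}{2\beta},\qquad F(X_k)-F(Y)\le H(\gamma_k),\tag{5}$$

where

$$H(\gamma):=\sum_{i=1}^r\Big(\gamma\sigma_i-\frac\mu2\sigma_i^2\Big)_+ .$$

Inequalities of this type go back to the analysis of greedy coordinate selection in [16]. The usual next step is to bound $H(\gamma)$ by $r\gamma^2/(2\mu)$, which leads to a factor $\log(1/\epsilon)$. That bound is tight only when all $\sigma_i=\gamma/\mu$. Since $Y$ is fixed, it cannot stay tight as $\gamma$ shrinks, and keeping $H$ intact removes the logarithm. A related accounting by coefficient size gives the $O(\kappa\log\kappa)$ sparsity overhead of [17] for orthogonal matching pursuit.

**Extensions** The proof uses smoothness only along rank-one directions, and strong convexity only between the iterates and $Y$. Restricted versions of Assumption 1 therefore suffice. Exact stationarity can also be relaxed. For $\lambda=0$ and $\mu>0$, Appendix A.3 obtains a matrix of rank at most $\lceil5\kappa r\rceil$ whose loss is within $\epsilon$ of the best rank-$r$ loss. Its local searches take at most $10\kappa(L(\mathbf 0)-\min L)/\epsilon$ gradient steps in total.

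## 3 Trapping the Local Search

A lower bound must control the whole trajectory. The oracle has to choose a wrong direction at every iteration, and the local search must be unable to rotate any column toward a right one. We first reduce both requirements to a problem about vectors.

Let $\phi:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex and $\beta$-smooth, with $\mu>0$. Consider nonnegative vectors $\mathbf z_0=\mathbf 0,\mathbf z_1,\dots,\mathbf z_K$, where $K<n$, and put $\mathbf p_k=-\nabla\phi(\mathbf z_k)$. We call these vectors a **chain** of length $K$ if, for all $0\le k\le K$:

- **(C1)** $\mathbf z_k$ is supported on $\{1,\dots,k\}$, and $\mathbf p_k$ vanishes on this set;
- **(C2)** $\mathbf p_k\ge\mathbf 0$, and $p_{k,k+1}$ is positive and strictly larger than every other entry;
- **(C3)** $z_{k,j}>p_{k,k+1}/\beta$ for all $j\le k$.

The chain is **rigid** if each $\mathbf z_k-\mathbf z_{k-1}$ is a multiple of $\mathbf e_k$. We lift $\phi$ to $n\times n$ matrices by

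$$L(X):=\phi(\operatorname{diag}X)+\frac\beta2\|\operatorname{off}X\|_F^2-\lambda\operatorname{tr}X.\tag{6}$$

This loss satisfies Assumption 1. Since $\operatorname{tr}X\le\|X\|_{\rm tr}$,

$$F(X)\ge\phi(\operatorname{diag}X)+\frac\beta2\|\operatorname{off}X\|_F^2,\qquad F(\operatorname{Diag}\mathbf z)=\phi(\mathbf z)\ \text{ for }\mathbf z\ge\mathbf 0.\tag{7}$$

In particular, if the minimizer $\mathbf z_*$ of $\phi$ is nonnegative, then $\operatorname{Diag}\mathbf z_*$ minimizes $F$.

**Proposition 1** *Given a chain of length $K$, let $Z_k=\operatorname{Diag}\mathbf z_k$ and define $L$ by (6). The following hold for every $\lambda\ge0$.*

*(a) Each $Z_k$ is a strict local minimizer of $F$ among matrices of rank at most $k$.*

*(b) There is an admissible run with $X_k=Z_k$ for all $k\le K$, in which each of these local searches follows a continuous descent path.*

*(c) If the chain is rigid, then every local solver gives $X_k=Z_k$ for all $k\le K$, and these iterations are admissible.*

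The off-diagonal term in (6) is what blocks rotation. Suppose an atom of weight $z$ is tilted by a small angle $\theta$ toward a coordinate whose negative gradient is $p$. The gain is about $pz\theta^2$ and the cost is about $\beta z^2\theta^2$. By (C3), the cost is larger.

It remains to build long chains. Decoy coordinates that mislead greedy selection are familiar from vector lower bounds [18, 19]. An explicit choice of decoys gives the following result. Both proofs are in Appendix B.

**Theorem 2 (Quadratic losses)** *Let $\lambda\ge0$ and $0<\mu\le\beta$, and let $r,k$ be positive integers with $r/2\le k\le\kappa r/64$. There is a quadratic loss on square matrices of order $2k+r$, satisfying Assumption 1, for which the minimizer $X^*$ has rank $r$ and every local solver gives*

$$F(X_k)-F(X^*)\ge\frac{\beta\|X^*\|_{\rm tr}^2}{256\,k}.$$

Thus $\Omega(\kappa r)$ iterations are needed already for quadratic losses. Plain boosting produces the same iterates. So does the totally corrective update, because $\mathbf z_k$ minimizes $\phi$ over the first $k$ coordinates.

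For $r=1$ and $\kappa=64k$, the instance has $\|X^*\|_{\rm tr}=1$, and the curvature constant $C_L$ of [1] is at most $24\beta$. The bound $4C_L/(k+2)$ in [1, Theorem 1] is therefore tight in order for all three algorithms of that paper. This confirms the conjectured $1/\epsilon$ lower bound for them, even when the solution is a single atom.

## 4 Optimality of the Constants

We now close the constant gap between Theorems 1 and 2.

**Theorem 3 (Sharp rate)** *Fix positive numbers $\sigma_1,\dots,\sigma_r$, $T$ and $\eta$. Let $\lambda\ge0$ and $\mu>0$, let $\kappa=\beta/\mu$ be sufficiently large in terms of $\boldsymbol\sigma,T,\eta$, and put $K=\lfloor T\kappa\rfloor$. There are a loss satisfying Assumption 1 and a matrix $Y$ with nonzero singular values $\sigma_1,\dots,\sigma_r$ such that every local solver gives*

$$F(X_K)-F(Y)\ge\frac{(2-\eta)\beta\|Y\|_{\rm tr}^2}{K}-\frac\mu2\|Y\|_F^2.\tag{8}$$

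*If $T<2\|Y\|_{\rm tr}^2/\|Y\|_F^2$, the loss can be chosen so that $Y$ is the minimizer of $F$.*

So (4) is asymptotically attained for every spectrum. Two special cases give the constants in Theorem 1.

1. Take $r=1$ and $T$ small. Then $Y=X^*$, and the error is at least $(2-\eta-T/2)\beta\|X^*\|_{\rm tr}^2/K$. Hence the constant 2 is optimal for rank-one minimizers.
2. Take all $\sigma_i$ equal, any $T<4r$, and $\eta$ small. The right side of (8) is then positive. Hence the constant 4 in Theorem 1(b) is optimal for every $r$.

In the second case $Y$ need not be the minimizer, so one might hope for a smaller constant in the time to termination. The next theorem rules this out for admissible runs. Unlike Theorems 2 and 3, it concerns one particular run, and makes no claim about every local solver.

**Theorem 4 (Sharp termination time)** *For every $\eta\in(0,4)$ there is $r_1$ with the following property. Let $r\ge r_1$, $\lambda\ge0$ and $\mu>0$, and let $\kappa$ be sufficiently large in terms of $r,\eta$. There are a loss satisfying Assumption 1, with a minimizer of rank $r$, and an admissible run that is still suboptimal after $\lfloor(4-\eta)\kappa r\rfloor$ iterations. Up to that time, each local search follows a continuous descent path to a local minimizer of $g$.*

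The proofs are in Appendix C. The difficulty is that the two inequalities in (5) make opposite demands on the gradient. For the first to be tight, an iteration should change essentially one coordinate of the gradient. This suggests that all future decoys should be present in the gradient from the start. But a large gradient norm makes the convexity inequality behind the second bound loose.

We meet both demands by letting each decoy enter the gradient gradually, over about $\kappa^{3/4}$ iterations before it is selected. Its arrival is then slow enough, and the number of active decoys small enough, that both losses are of lower order. We obtain a function with these gradients from the interpolation theorem of [20]. Interpolation was used for exact lower bounds on first-order methods in [21].

## 5 Conclusion and Outlook

We have determined the worst case of trace-norm boosting with a local search that descends to stationarity. Under smoothness alone, the error is asymptotically $2\beta\|X^*\|_{\rm tr}^2/k$, even for a rank-one solution. Under strong convexity, the algorithm terminates within $\lceil4\kappa r\rceil$ iterations, and the constant 4 is optimal over admissible runs.

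For fixed $r$ and large $\kappa$, our bounds place the worst termination time between $(2-o(1))\kappa r$ and $\lceil4\kappa r\rceil$. Its exact value remains open, as do the best constants for quadratic losses. It would also be interesting to know whether Theorem 1(b) has an analogue for the multiview norms of [1].

# Supplementary Material

## A Proof of Theorem 1

### A.1 The two inequalities in (5)

Fix $k\ge0$. Write $X=X_k=UV$, $S=-\nabla L(X)$ and $\gamma=\gamma_k$. Let $X=P\Sigma Q'$ be a compact singular value decomposition, and put $P_\perp=I-PP'$ and $Q_\perp=I-QQ'$. We first show that

$$g(U,V)=F(X),\qquad S=\lambda PQ'+P_\perp SQ_\perp.\tag{9}$$

This is trivial for $k=0$. For $k\ge1$, stationarity means $SV'=\lambda U$ and $U'S=\lambda V$.

If $\lambda=0$, these equations give $SX'=\mathbf 0$ and $X'S=\mathbf 0$. Hence $SQ=\mathbf 0$ and $P'S=\mathbf 0$, which proves (9).

If $\lambda>0$, then $\lambda U'U=U'SV'=\lambda VV'$, so the factors are balanced. Thus $U=P\Sigma^{1/2}O'$ and $V=O\Sigma^{1/2}Q'$ for some $O$ with orthonormal columns. Substitution gives $SQ=\lambda P$ and $P'S=\lambda Q'$, which again proves (9).

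**Decrease.** In Step 3 of iteration $k+1$, try $a=1$ and $b=\gamma/\beta$. By smoothness and (9), its value is at most

$$F(X)-b\gamma+\frac{\beta b^2}2=F(X)-\frac{\gamma^2}{2\beta}.$$

The value of $g$ after Step 4 is at most the optimal value of Step 3, and Step 5 does not increase it. This proves the first inequality in (5).

**Comparison.** We have $\|P_\perp SQ_\perp\|_{\rm sp}\le\lambda+\gamma$. Define

$$R=\frac{\gamma}{\lambda+\gamma}P_\perp SQ_\perp,$$

with $R=\mathbf 0$ if $\lambda+\gamma=0$. Then $\|R\|_{\rm sp}\le\gamma$. By (9), $\|S-R\|_{\rm sp}\le\lambda$ and $\langle S,X\rangle=\lambda\|X\|_{\rm tr}$. Assumption 1 now gives

$$\begin{aligned}F(X)-F(Y)&\le\langle S,Y-X\rangle+\lambda\|X\|_{\rm tr}-\lambda\|Y\|_{\rm tr}-\frac\mu2\|Y-X\|_F^2\\&\le\langle R,Y\rangle-\frac\mu2\|Y-X\|_F^2.\end{aligned}\tag{10}$$

Let $Y=\sum_i\sigma_i\mathbf a_i\mathbf b_i'$ be a singular value decomposition, and set

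$$\theta_i=\tfrac12\left(\|P_\perp\mathbf a_i\|^2+\|Q_\perp\mathbf b_i\|^2\right)\in[0,1].$$

Since $R=P_\perp RQ_\perp$,

$$\langle R,Y\rangle\le\gamma\sum_i\sigma_i\|P_\perp\mathbf a_i\|\,\|Q_\perp\mathbf b_i\|\le\gamma\sum_i\sigma_i\theta_i.$$

Since $P_\perp X=\mathbf 0$ and $XQ_\perp=\mathbf 0$,

$$\|Y-X\|_F^2\ge\tfrac12\left(\|P_\perp Y\|_F^2+\|YQ_\perp\|_F^2\right)=\sum_i\sigma_i^2\theta_i.$$

The right side of (10) is therefore at most $\sum_i\theta_i(\gamma\sigma_i-\mu\sigma_i^2/2)\le H(\gamma)$. This proves the second inequality in (5).

### A.2 Counting the iterations

Put $h_l=F(X_l)-F(Y)$. The right sides of (3) and (4) are nonnegative under their hypotheses, so we may assume $h_k>0$. Then $h_0\ge\dots\ge h_k>0$, and $Y\ne\mathbf 0$ by (5).

The function $H$ is an increasing piecewise linear bijection from $(\mu\sigma_r/2,\infty)$ onto $(0,\infty)$. Let $\Gamma$ be its inverse. By (5), for $l<k$,

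$$h_l-h_{l+1}\ge\frac{\Gamma(h_l)^2}{2\beta},\qquad\text{hence}\qquad 1\le2\beta\int_{h_{l+1}}^{h_l}\frac{dh}{\Gamma(h)^2}.$$

Sum over $l<k$ and put $c=\Gamma(h_k)>0$. Since $H'(t)$ is the sum of those $\sigma_i$ with $\mu\sigma_i/2<t$, we obtain

$$k<2\beta\int_{h_k}^\infty\frac{dh}{\Gamma(h)^2}=2\beta\int_c^\infty\frac{H'(t)}{t^2}\,dt=\sum_{i=1}^r\min\Big\{\frac{2\beta\sigma_i}{c},\,4\kappa\Big\}.\tag{11}$$

**Part (b).** By (11), $h_k>0$ implies $k<4\kappa r$.

**Part (c).** By (11), $c\le\bar c:=2\beta\|Y\|_{\rm tr}/k$, so $h_k\le H(\bar c)$. The hypothesis on $k$ says that $\bar c\ge\mu\sigma_1/2$. Thus $H(\bar c)$ equals the right side of (4).

**Part (a).** Put $\tau_j=\sum_{i>j}\sigma_i$ and $\xi=\sum_{i\le j}(2c/\mu-\sigma_i)_+$, where $\xi=0$ if $j=0$. For $i\le j$,

$$\min\Big\{\frac{2\beta\sigma_i}c,4\kappa\Big\}=4\kappa-\frac{2\beta}c\Big(\frac{2c}\mu-\sigma_i\Big)_+,\qquad\Big(c\sigma_i-\frac\mu2\sigma_i^2\Big)_+\le c\Big(\frac{2c}\mu-\sigma_i\Big)_+ .$$

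Together with (11) and $h_k=H(c)$, these give

$$0<k-4\kappa j\le\frac{2\beta}c(\tau_j-\xi),\qquad h_k\le c(\tau_j+\xi).$$

Multiplying, $h_k(k-4\kappa j)\le2\beta(\tau_j^2-\xi^2)\le2\beta\tau_j^2$. ■

### A.3 Inexact local search

Let $\mu>0$. Suppose Step 5 does not increase $g$, returns balanced factors, and ensures only that

$$E:=S-\lambda PQ'-P_\perp SQ_\perp\quad\text{satisfies}\quad\|E\|_F\le\delta.$$

The decrease inequality is unchanged. The right side of (10) acquires the extra term

$$\langle E,Y-X\rangle\le\frac\mu{10}\|Y-X\|_F^2+\frac{5\delta^2}{2\mu}.$$

Hence Theorem 1 holds with $\mu$ replaced by $4\mu/5$ and $F(Y)$ replaced by $F(Y)+5\delta^2/(2\mu)$.

For $\lambda=0$ this accuracy is easy to reach, because $\|E\|_F^2\le\|SQ\|_F^2+\|P'S\|_F^2$. If $\|E\|_F>\delta$, one of the updates $X+SQQ'/\beta$ and $X+PP'S/\beta$ lowers $L$ by more than $\delta^2/(4\beta)$. Neither increases the rank. With $\delta^2=2\mu\epsilon/5$, at most $10\kappa(L(\mathbf 0)-\min L)/\epsilon$ such updates occur in the whole run. After $\lceil5\kappa r\rceil$ iterations, $L(X_k)\le L(Y)+\epsilon$ for every $Y$ of rank at most $r$.

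## B Proof of Proposition 1 and Theorem 2

**Proof of Proposition 1:** *(a)* The case $k=0$ is trivial. Let $k\ge1$ and $\gamma=p_{k,k+1}$. Partition a matrix of rank at most $k$ as

$$X=\begin{pmatrix}A&B\\C&D\end{pmatrix},\qquad A\in\mathbb R^{k\times k},$$

and let $A_k$ be the corresponding block of $Z_k$. By (C3), the smallest singular value $\alpha$ of $A$ exceeds $\gamma/\beta$ whenever $X$ is close to $Z_k$. The rank constraint then forces $D=CA^{-1}B$, so

$$\|D\|_{\rm tr}\le\frac{\|C\|_F\|B\|_F}{\alpha}\le\frac{\|B\|_F^2+\|C\|_F^2}{2\alpha}.$$

By (C1) and (C2), $\langle\mathbf p_k,\operatorname{diag}X-\mathbf z_k\rangle\le\gamma\|D\|_{\rm tr}$. Now (7) and the strong convexity of $\phi$ give

$$\begin{aligned}F(X)-F(Z_k)&\ge-\gamma\|D\|_{\rm tr}+\frac\mu2\|\operatorname{diag}X-\mathbf z_k\|^2+\frac\beta2\|\operatorname{off}X\|_F^2\\&\ge\frac\mu2\|A-A_k\|_F^2+\frac12\Big(\beta-\frac\gamma\alpha\Big)\left(\|B\|_F^2+\|C\|_F^2\right).\end{aligned}$$

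This is positive unless $A=A_k$ and $B,C$ vanish, in which case $X=Z_k$. This proves (a).

Since $g(U,V)\ge F(UV)$, it follows that any width-$k$ factorization of $Z_k$ with $g=F(Z_k)$ is a local minimizer of $g$. In particular, it is stationary.

*(b)* Suppose that $X_{k-1}=Z_{k-1}$ and $\lambda s_{k-1}=\lambda\operatorname{tr}Z_{k-1}$, as is true for $k=1$. Then

$$-\nabla L(X_{k-1})=\lambda I+\operatorname{Diag}\mathbf p_{k-1}.$$

By (C2), the oracle must return $\mathbf u\mathbf v'=\mathbf e_k\mathbf e_k'$. The line search objective equals $\phi(a\mathbf z_{k-1}+b\mathbf e_k)$, and so it selects a nonnegative vector $\hat{\mathbf z}$ supported on $\{1,\dots,k\}$.

By (C1), $\mathbf z_k$ is the unique minimizer of $\phi$ over vectors with this support. By convexity, $\phi$ is nonincreasing on the segment from $\hat{\mathbf z}$ to $\mathbf z_k$. For $\mathbf z$ on this segment take

$$U=V'=(\sqrt{z_1}\,\mathbf e_1,\dots,\sqrt{z_k}\,\mathbf e_k),$$

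with column signs matching the oracle's outputs. Then $g(U,V)=\phi(\mathbf z)$. Inductively, this path starts at the output of Step 4. It ends at a local minimizer of $g$ with product $Z_k$, which completes the induction.

*(c)* If the chain is rigid, $\mathbf z_k$ is feasible in the line search, so $\hat{\mathbf z}=\mathbf z_k$. Step 4 therefore produces a factorization of $Z_k$ with $g=F(Z_k)$, which is a local minimizer.

Consider any continuous path from this point on which $g\le F(Z_k)$. The set of times at which $UV=Z_k$ is closed, and it is open by (a). Hence $UV=Z_k$ and $g=F(Z_k)$ on the whole path. A local solver thus returns a stationary point with $X_k=Z_k$ and $\lambda s_k=\lambda\operatorname{tr}Z_k$, and the induction continues. ■

**Proof of Theorem 2:** Put $N=2k$. The hypotheses give $r\le N\le\kappa r/32$, and in particular $\kappa\ge32$. Choose

$$\frac1{2N}\ge c_1>c_2>\dots>c_N>\frac1{4N}.$$

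For $\mathbf z=(\mathbf y,\mathbf x)\in\mathbb R^N\times\mathbb R^r$, define

$$\phi(\mathbf y,\mathbf x)=\frac\beta4\Big\|\mathbf y-\mathbf c\sum_{i=1}^r(1-x_i)\Big\|^2+\mu\|\mathbf 1-\mathbf x\|^2.$$

The minimizer is $(\mathbf 0,\mathbf 1)$, with value $0$. So the lifted problem has a minimizer $X^*$ of rank $r$ and trace norm $r$.

*Conditioning.* Let $M=\mathbf c\mathbf 1'$, so that $\|M\|_{\rm sp}^2=r\|\mathbf c\|^2\le1/4$. The Hessian of $\phi$ has the quadratic form $\frac\beta2\|\mathbf y+M\mathbf x\|^2+2\mu\|\mathbf x\|^2$. This is at most $(5\beta/8+2\mu)\|\mathbf z\|^2\le\beta\|\mathbf z\|^2$. It is at least $\mu\|\mathbf z\|^2$, because $\|\mathbf z\|^2\le2\|\mathbf y+M\mathbf x\|^2+\frac32\|\mathbf x\|^2$.

*The chain.* For $0\le l\le k$, let $\mathbf z_l=r\sum_{j\le l}c_j\mathbf e_j$. Among the first $N$ coordinates, $p_{l,j}$ equals $0$ for $j\le l$ and $\beta rc_j/2$ for $j>l$. Each of the last $r$ coordinates of $\mathbf p_l$ equals

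$$\frac{\beta r}2\sum_{j>l}c_j^2+2\mu\le\frac{\beta rc_{l+1}}4+\frac{\beta r}{16N}<\frac{\beta rc_{l+1}}2.$$

This proves (C1) and (C2). Condition (C3) reads $rc_j>rc_{l+1}/2$ for $j\le l$, which holds. The chain is rigid, so Proposition 1(c) gives

$$F(X_k)-F(X^*)=\phi(\mathbf z_k)\ge\frac\beta4\,r^2\,\frac{N-k}{16N^2}=\frac{\beta r^2}{256k}.\qquad■$$

For $r=1$ and $\kappa=64k$ we have $\phi(\mathbf 0)\le\beta/(16N)+\mu=3\mu$. By strong convexity, the sublevel set $\{F\le F(\mathbf 0)\}$ lies within Frobenius distance $\sqrt6$ of $X^*$. Its squared diameter is at most $24$, which gives the bound $C_L\le24\beta$ used in Section 3.

## C Proof of Theorems 3 and 4

Multiplying $\phi$, $\mu$ and $\beta$ by a common positive constant preserves chains. We therefore assume $\mu=1$ and $\beta=\kappa$. We first show how to turn a trajectory in the continuous time $t=k/\kappa$ into a chain. We then supply one trajectory for each theorem.

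### C.1 From trajectories to chains

We use the following result.

**Lemma 1 (Interpolation [20])** *Let $\kappa>1$, and let $(\mathbf z_k,\mathbf p_k,h_k)$ be finitely many triples in $\mathbb R^n\times\mathbb R^n\times\mathbb R$. There is a $1$-strongly convex, $\kappa$-smooth function $\phi$ on $\mathbb R^n$ with $\phi(\mathbf z_k)=h_k$ and $-\nabla\phi(\mathbf z_k)=\mathbf p_k$ for all $k$ if and only if, for every ordered pair $(l,k)$,*

$$h_l-h_k+\langle\mathbf p_k,\mathbf z_l-\mathbf z_k\rangle\ge R_{lk},\tag{12}$$

*where*

$$R_{lk}:=\frac12\|\mathbf z_l-\mathbf z_k\|^2+\frac{\|\mathbf p_l-\mathbf p_k+\mathbf z_l-\mathbf z_k\|^2}{2(\kappa-1)}.$$

This is the smooth convex interpolation condition of [20], applied to $\phi-\frac12\|\cdot\|^2$.

A **trajectory** consists of the following data, none of which depends on $\kappa$:

- a horizon $T>0$, a positive vector $\boldsymbol\sigma\in\mathbb R^r$, and a vector $\boldsymbol\pi\in\mathbb R^r$;
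- distinct entry times $t_1,\dots,t_r\ge0$, which may exceed $T$;
- Lipschitz functions $h:[0,T]\to\mathbb R$, $\gamma:[0,T]\to(0,\infty)$ and $\mathbf x:[0,T]\to\mathbb R^r$, where each $x_i$ is nondecreasing and vanishes for $t\le t_i$.

We require that, for some $\delta\in(0,1)$ and all $0\le s\le t\le T$,

$$\begin{aligned}
&\text{(T1)}&&-h'(t)\ge\tfrac12(1+\delta)\gamma(t)^2\quad\text{(almost everywhere)},\\
&\text{(T2)}&&h(s)-h(t)\ge\tfrac12\|\mathbf x(s)-\mathbf x(t)\|^2+\delta(t-s),\\
&\text{(T3)}&&h(t)+\tfrac12\|\boldsymbol\sigma-\mathbf x(t)\|^2+\delta\le(1-\delta)\,\gamma(t)\sum_{i:\,t_i\ge t}\sigma_i,\\
&\text{(T4)}&&h(t)\ge\langle\boldsymbol\pi,\boldsymbol\sigma-\mathbf x(t)\rangle+\tfrac12\|\boldsymbol\sigma-\mathbf x(t)\|^2+\delta.
\end{aligned}$$

Here $h$ will be the gap to the comparison point and $\gamma$ the largest entry of the negative gradient. The vector $\mathbf x$ records the weights on the $r$ coordinates of the comparison point.

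**Proposition 2** *Fix a trajectory. For all sufficiently large $\kappa$, there is a $1$-strongly convex, $\kappa$-smooth function $\phi$ with a chain of length $K=\lfloor T\kappa\rfloor$, and a vector $\mathbf z_*$ with nonzero entries $\sigma_1,\dots,\sigma_r$, such that*

$$\phi(\mathbf z_k)-\phi(\mathbf z_*)=h(k/\kappa),\qquad0\le k\le K.$$

*If $\boldsymbol\pi=\mathbf 0$, then $\mathbf z_*$ minimizes $\phi$. If $\mathbf x\equiv\mathbf 0$, the chain is rigid.*

**Proof:** All asymptotic notation refers to $\kappa\to\infty$ with the trajectory fixed, and is uniform in the iteration indices.

*Construction.* Put

$$y=\kappa^{-2/3},\qquad w=\kappa^{3/4},\qquad\rho=1-1/w,\qquad j_i=\lfloor t_i\kappa\rfloor+1.$$

The $j_i$ are distinct for large $\kappa$. Let $n=\max\{K+1,j_1,\dots,j_r\}$, and let $J:\mathbb R^r\to\mathbb R^n$ place coordinate $i$ at position $j_i$. For $0\le k\le K$ define $\mathbf q_k\in\mathbb R^n$ and $\mathbf d_k\in\mathbb R^r$ by

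$$q_{k,j}=\begin{cases}0,&j\le k,\\\rho^{\,j-k-1},&j>k,\end{cases}\qquad d_{k,i}=(1-\delta)\left(1-\rho^{(j_i-k-1)_+}\right).$$

The triples to be interpolated are

$$\mathbf z_k=y\sum_{j\le k}\mathbf e_j+J\mathbf x(k/\kappa),\qquad\mathbf p_k=\gamma(k/\kappa)(\mathbf q_k+J\mathbf d_k),\qquad h_k=h(k/\kappa),$$

together with $\mathbf z_*=J\boldsymbol\sigma$, $\mathbf p_*=J\boldsymbol\pi$ and $h_*=0$.

*Chain conditions.* If $x_i(k/\kappa)>0$, then $k>t_i\kappa$ and so $j_i\le k$. Also $d_{k,i}=0$ whenever $j_i\le k+1$. This gives (C1).

Entry $k+1$ of $\mathbf q_k+J\mathbf d_k$ equals $1$. For $m\ge1$, entry $k+1+m$ is nonnegative and at most $\rho^m+(1-\delta)(1-\rho^m)<1$. This gives (C2). Condition (C3) holds for large $\kappa$ because $y\kappa\to\infty$. We also record that

$$p_{k,j_i}\ge(1-\delta)\gamma(k/\kappa)\qquad\text{whenever }t_i\ge k/\kappa.\tag{13}$$

*Estimates.* Let $0\le l<k\le K$, and put $m=k-l$, $s=l/\kappa$ and $t=k/\kappa$. We have $\|\mathbf x(t)-\mathbf x(s)\|=O(m/\kappa)$ and $y^2=o(1/\kappa)$. Expanding the square gives

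$$\|\mathbf z_k-\mathbf z_l\|^2=\|\mathbf x(t)-\mathbf x(s)\|^2+o(m/\kappa).\tag{14}$$

Extend $\mathbf q_l$ and $\mathbf q_k$ to infinite geometric sequences. Both then have squared norm $1/(1-\rho^2)$, and their inner product is $\rho^m/(1-\rho^2)$. Hence

$$\|\mathbf q_k\|^2\le w,\qquad\|\mathbf q_l-\mathbf q_k\|^2\le\frac{2(1-\rho^m)}{1-\rho^2}\le\frac{2m}{1+\rho}=(1+o(1))\,m.$$

The remaining contributions to $\mathbf p_l-\mathbf p_k+\mathbf z_l-\mathbf z_k$ are all $o(\sqrt m)$. Indeed, using $m\le T\kappa$,

$$\begin{aligned}\|\mathbf d_l-\mathbf d_k\|&\le\sqrt r\min\{1,m/w\}\le\sqrt{rm/w},\\|\gamma(s)-\gamma(t)|\,\|\mathbf q_k+J\mathbf d_k\|&=O(m\sqrt w/\kappa)=O\big(\sqrt{mw/\kappa}\big),\\\|\mathbf z_l-\mathbf z_k\|&=O\big(\sqrt{m/\kappa}\big).\end{aligned}$$

Since also $\|\mathbf p_k\|^2=O(w)$ and $\|\mathbf z_k\|=O(1)$ for every $k$, we conclude that

$$\|\mathbf p_l-\mathbf p_k+\mathbf z_l-\mathbf z_k\|^2\le\min\left\{(\gamma(s)^2+o(1))\,m,\ O(w)\right\}.\tag{15}$$

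It remains to check (12) for four kinds of ordered pairs. Note that $\gamma$ is bounded away from zero.

**Case 1: the pair $(l,k)$ with $l<k$.** By (C1), the left side of (12) equals $h(s)-h(t)$.

If $m\le\kappa^{7/8}$, then $t-s=o(1)$, and (14) and (15) give $R_{lk}\le(\frac12\gamma(s)^2+o(1))(t-s)$. By (T1),

$$h(s)-h(t)\ge\left(\tfrac12(1+\delta)\gamma(s)^2-o(1)\right)(t-s),$$

so (12) holds for large $\kappa$.

If $m>\kappa^{7/8}$, then $w=o(m)$. Now (14) and (15) give $R_{lk}\le\frac12\|\mathbf x(t)-\mathbf x(s)\|^2+o(1)(t-s)$, and (12) follows from (T2).

**Case 2: the pair $(k,l)$ with $l<k$.** We need

$$\langle\mathbf p_l,\mathbf z_k-\mathbf z_l\rangle\ge h_l-h_k+R_{lk}.$$

By Case 1, the right side is at most $2(h_l-h_k)=O(m/\kappa)$. Both $\mathbf p_l$ and $\mathbf x(t)-\mathbf x(s)$ are nonnegative. Therefore, for large $\kappa$, the left side is at least

$$y\gamma(s)\sum_{i=0}^{m-1}\rho^i\ge y\gamma(s)\frac mK\sum_{i=0}^{K-1}\rho^i\ge\frac{yw\,\gamma(s)}{2T}\cdot\frac m\kappa .$$

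This suffices because $yw=\kappa^{1/12}\to\infty$.

For the last two cases let $0\le k\le K$ and $t=k/\kappa$. Since $y\sqrt K=o(1)$ and $w=o(\kappa)$,

$$R_{*k}=R_{k*}=\tfrac12\|\boldsymbol\sigma-\mathbf x(t)\|^2+o(1).$$

**Case 3: the pair $(*,k)$.** By (C1) and (13), the left side of (12) is

$$-h(t)+\langle\mathbf p_k,\mathbf z_*\rangle\ge-h(t)+(1-\delta)\gamma(t)\sum_{i:\,t_i\ge t}\sigma_i .$$

So (12) follows from (T3).

**Case 4: the pair $(k,*)$.** The left side of (12) is $h(t)-\langle\boldsymbol\pi,\boldsymbol\sigma-\mathbf x(t)\rangle+O(y)$. So (12) follows from (T4).

Lemma 1 now supplies $\phi$. If $\boldsymbol\pi=\mathbf 0$, then $\nabla\phi(\mathbf z_*)=\mathbf 0$. If $\mathbf x\equiv\mathbf 0$, then $\mathbf z_k-\mathbf z_{k-1}=y\mathbf e_k$. ■

### C.2 Proof of Theorem 3

In this trajectory the coordinates of $Y$ are never selected. Put $\tau=\sum_i\sigma_i$, $t_i=T+i$ and $\mathbf x\equiv\mathbf 0$. For a small $\nu>0$ let

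$$\gamma(t)=\frac{2\tau}{(1+\nu)^2(t+\nu)},\qquad h(t)=\frac{\tau\gamma(t)}{1+\nu}-\frac12\|\boldsymbol\sigma\|^2.$$

Then $-h'=\frac12(1+\nu)\gamma^2$, which is bounded away from zero on $[0,T]$. This gives (T1) and (T2) for small $\delta$. Condition (T3) holds for small $\delta$ because $h+\frac12\|\boldsymbol\sigma\|^2=\tau\gamma/(1+\nu)$.

With $\boldsymbol\pi=-\boldsymbol\sigma$, condition (T4) reads $\tau\gamma(t)/(1+\nu)\ge\delta$, which also holds for small $\delta$. If $T<2\tau^2/\|\boldsymbol\sigma\|^2$, then $\tau\gamma(T)/(1+\nu)>\|\boldsymbol\sigma\|^2$ for small $\nu$. In that case (T4) holds with $\boldsymbol\pi=\mathbf 0$, and we make this choice instead.

Proposition 2 gives a rigid chain. Lift it by (6) and put $Y=\operatorname{Diag}\mathbf z_*$. By (7) and Proposition 1(c), every local solver gives

$$F(X_K)-F(Y)=h(K/\kappa)=\frac{2\tau^2}{(1+\nu)^3(K/\kappa+\nu)}-\frac12\|\boldsymbol\sigma\|^2.$$

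Since $K/\kappa\to T>0$, this implies (8) when $\nu$ is small and $\kappa$ is large. If $\boldsymbol\pi=\mathbf 0$, then $Y$ minimizes $F$ by (7). ■

### C.3 Proof of Theorem 4

In this trajectory the minimizer has a slowly decaying geometric spectrum. Its coordinates enter one at a time, and each takes almost $4\kappa$ iterations to reach its final weight.

For $\nu>0$, $\vartheta\in(0,1)$ and a positive integer $r_0$, put

$$G=\frac{1+\nu}{\vartheta(1+\vartheta)(1-\vartheta^{r_0})},\qquad\Delta=\frac{\vartheta^2}{G^2}.$$

Taking $\nu$ small, $\vartheta$ close to $1$, and then $r_0$ large makes $G$ arbitrarily close to $1/2$. Fix these parameters so that $\Delta>4-\eta/2$. Choose $r_1>r_0$ so that

$$T:=(r-r_0)\Delta>(4-\eta)r\qquad\text{for all }r\ge r_1.$$

Let $\sigma_i=\vartheta^i$, $t_i=(i-1)\Delta$ and $\boldsymbol\pi=\mathbf 0$. Define

$$x_i(t)=\sigma_i\min\Big\{1,\frac{(t-t_i)_+}\Delta\Big\},\qquad h(t)=\frac{1+\nu}2\langle\boldsymbol\sigma,\boldsymbol\sigma-\mathbf x(t)\rangle,\qquad\gamma(t)=G\vartheta^{t/\Delta}.$$

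We check the four conditions, using the fact that $\|\mathbf v\|^2\le\langle\boldsymbol\sigma,\mathbf v\rangle$ whenever $\mathbf 0\le\mathbf v\le\boldsymbol\sigma$. Each $t\in[0,T]$ lies in an interval $[(i-1)\Delta,i\Delta]$ with $1\le i\le r-r_0$. On this interval, $G\vartheta^i\le\gamma(t)\le G\vartheta^{i-1}$.

**(T1).** In the interior of the interval,

$$-h'(t)=\frac{(1+\nu)\vartheta^{2i}}{2\Delta}=\frac{1+\nu}2G^2\vartheta^{2i-2}\ge\frac{1+\nu}2\gamma(t)^2.$$

**(T2).** For $s\le t$,

$$h(s)-h(t)-\frac12\|\mathbf x(t)-\mathbf x(s)\|^2\ge\frac\nu2\langle\boldsymbol\sigma,\mathbf x(t)-\mathbf x(s)\rangle\ge\frac{\nu\vartheta^{2r}}{2\Delta}(t-s).$$

**(T3).** The coordinates before $i$ have reached their final weights, so

$$h(t)+\frac12\|\boldsymbol\sigma-\mathbf x(t)\|^2\le\Big(1+\frac\nu2\Big)\frac{\vartheta^{2i}}{1-\vartheta^2}.$$

The coordinates after $i$ have entry times at least $t$, and there are at least $r_0$ of them. Hence

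$$\gamma(t)\sum_{l:\,t_l\ge t}\sigma_l\ge G\vartheta^i\cdot\frac{\vartheta^{i+1}(1-\vartheta^{r_0})}{1-\vartheta}=(1+\nu)\frac{\vartheta^{2i}}{1-\vartheta^2}.$$

**(T4).** Since $x_r\equiv0$ on $[0,T]$,

$$h(t)-\frac12\|\boldsymbol\sigma-\mathbf x(t)\|^2\ge\frac\nu2\langle\boldsymbol\sigma,\boldsymbol\sigma-\mathbf x(t)\rangle\ge\frac\nu2\vartheta^{2r}.$$

There are finitely many intervals, so all four conditions hold with a common $\delta>0$. For large $\kappa$, Proposition 2 gives a chain of length $K=\lfloor T\kappa\rfloor\ge\lfloor(4-\eta)\kappa r\rfloor$. Lift it by (6). The minimizer $X^*=\operatorname{Diag}\mathbf z_*$ has rank $r$, and the run of Proposition 1(b) satisfies

$$F(X_k)-F(X^*)=h(k/\kappa)>0\qquad\text{for all }k\le K.\qquad■$$
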